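# Credit Risk: The Exact Minimax Error of Estimation from Default Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider logit and discrete intensity models of default in which covariates are recorded only for defaulting firms, just before they default. With $T$ periods and about $N$ defaults, the closed form estimator of Deo and Juneja (2021) needs no other data and has squared error $O_P(1/N+1/T)$. The full-panel maximum likelihood estimator (MLE) achieves $O_P(1/N)$. We determine how much of this gap can be closed. We assume a correctly specified model with a fixed number of stationary Gaussian covariates, exchangeable across firms, with known marginal law and geometrically decaying correlations. Default probabilities are of order $\gamma\to0$, with $\gamma^{-\delta}$ firms and $\gamma^{-\zeta}$ periods, where $0<\zeta<1<\delta$ and $\delta+\zeta<3$. The minimax mean square error from dated default records is then of order $\sqrt{\log(N/T)/(NT)}$. We find the exact constant and attain it in closed form. The hardest case is a weak hidden factor in the firm-specific covariates. We also price additional records of randomly chosen firms, and show that under an unobserved frailty the order $1/T$ cannot be improved from default records alone.

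*Keywords* - credit risk, default probabilities, logit models, default intensity model, minimax lower bound, weak factors.

## 1 Introduction

**Overview:** Conditional default probabilities are commonly modelled as a logit or intensity function of a linear score $\beta^\top V_{i,t}-\alpha$, with parameters fitted by maximum likelihood on a panel of firms (see, e.g., Shumway 2001, Duffie, Saita and Wang 2007). Deo and Juneja (2021) showed that, for rare defaults and standardised Gaussian covariates, $\beta$ can be estimated by simply averaging the covariates seen just before defaults. They conclude that these observations are the ones that matter most.

Their error bound has two terms. The first, $1/N$, is shared with the MLE. The second, $1/T$, does not decrease as firms are added, and it dominates once each period contains many defaults. This term could be a defect of the averaging formula, or it could be the price of discarding the rest of the panel. We show that it is partly each, and locate the boundary exactly.

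Call the dates of default, together with the defaulters' covariates at those dates, the *default record*. All results below use the Gaussian model of Section 2.1 and the regime (3.1).

**Main Contributions: 1.** Let $\eta\in\mathbb R^{d_2}$ be the coefficients of the standardised firm-specific covariates, and let covariances decay at rate $\rho$. We construct covariate laws under which every estimator based on the default record has worst-case mean square error at least

$$
(1-o(1))\,\frac{d_2}{2}\sqrt{\frac{(1+|\eta|^2)\,\ell}{NT}},\qquad \ell\sim\frac{\log (N/T)}{2\log(1/\rho)}. \tag{1.1}
$$

Up to the logarithm, this is the geometric mean of the rates $1/T$ and $1/N$. The bound holds even if the intercept and the entire law of the covariate process are known (Theorem 3.1).

**2.** We give a closed form estimator that attains (1.1), constant included, uniformly over the model class. It needs the marginal covariance and $\rho$, but nothing else about the dependence across firms or time (Theorem 3.2). At each fixed covariate law its mean square error is at most $N^{-1+o(1)}$ (Corollary 1). So the $1/T$ term can be removed, up to a factor $N^{o(1)}$, at every fixed law, but not uniformly.

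**3.** Suppose that $r$ randomly chosen firms are also examined in each period. For $r$ polynomially smaller than $N/T$, the minimax error is asymptotic to

$$
\frac{d_2}{\,rT+2\sqrt{NT/((1+|\eta|^2)\ell)}\,}.
$$

The lower bound holds for every $r$. Thus $o(\sqrt{NT/\ell})$ extra records do not change even the constant, and order $N$ of them are needed to reach the rate $1/N$ uniformly.

**4.** The gain over $1/T$ depends on correct specification. If an independent unobserved common shock enters the default probability, no estimator based on the default record has worst-case mean square error $o(1/T)$ (Proposition 3.1).

For independent observations, Owen (2007) showed that infinitely imbalanced logistic regression depends on the rare class only through its mean; Glasserman and Li (2021) extend this to other losses. Wang (2020) showed that order $N$ controls preserve the rate $1/N$. Goldstein and Zhang (2009) study efficiency under risk set sampling. These works have no random factor shared by all subjects. Gagliardini and Gouriéroux (2014) derive efficiency bounds with latent common factors, but for fully observed panels. We know of no earlier minimax bound for default records under common shocks, and of no improvement on the $1/T$ term from such data.

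Our lower bound uses a weighted form of the van Trees inequality (Bobrovsky, Mayer-Wolf and Zakai 1987, Gill and Levit 1995). Our estimator borrows Deaton's (1985) correction for noise in group means and Grassberger's (1988) digamma correction for logarithms of counts.

**Outline:** Section 2 describes the model and explains the rate informally. Section 3 gives the estimator and the main results, and reduces the theorems to three lemmas. Section 4 concludes. The remaining proofs are in the appendices.

## 2 Estimation from Default Records

### 2.1 Discrete default model

There are $m$ firms, all alive at the start, and periods $t=1,\dots,T$. Firm $i$ has covariates $V_{i,t}=(Y_t,X_{i,t})\in\mathbb R^{d_1+d_2}$, where $Y_t$ is common to all firms. The dimensions $d_1\ge0$ and $d_2\ge1$ are fixed. Given the covariates, firms default independently. A firm alive at the start of period $t$ defaults in that period with probability

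$$
q(\beta^\top V_{i,t}-\alpha),\qquad \beta=(\theta,\eta),
$$

where $q(x)=e^x/(1+e^x)$ or $q(x)=1-\exp(-e^x)$. Direct calculation shows that both functions satisfy

$$
0\le e^x-q\le e^{2x},\quad 0\le 1-\frac{q'}{q}\le e^x,\quad q'^2\le e^xq(1-q),\quad (q''-q')^2\le4e^{4x}(1-q). \tag{2.1}
$$

In particular, $0<q'\le q\le e^x$.

As in Deo and Juneja (2021), the covariates are centred and their covariance $\Sigma$ is known. A block triangular change of coordinates makes $\Sigma=I$ and keeps the first $d_1$ coordinates common. We work in these coordinates. The loss $|\check\beta-\beta|^2$ then corresponds to $(\check\beta-\beta)^\top\Sigma(\check\beta-\beta)$ in the original ones.

**Assumption 1.** *We have $V_{i,t}=F_t+U_{i,t}$, where $F,U_1,U_2,\dots$ are independent, centred, stationary Gaussian processes. The $U_i$ are identically distributed and vanish in the first $d_1$ coordinates. The matrices $S=\operatorname{Cov}(F_t)$ and $W=\operatorname{Cov}(U_{i,t})$ satisfy $S+W=I$. For fixed $K\ge1$ and $\rho\in(0,1)$,*

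$$
\|E V_{i,t}V_{j,t+k}^\top\|\le K\rho^{|k|}\qquad\text{for all } i,j,k. \tag{2.2}
$$

Let $\mathcal M$ be the class of such laws. Condition (2.2) is the dependence assumption of Deo and Juneja. The decomposition expresses homogeneity of the firms: any stationary Gaussian family that is exchangeable over an infinite sequence of firms has it, with $F_t$ the limiting cross-sectional average.

Let $m_t$ be the number of firms alive at the start of period $t$, and let $D_t$ be the number that default in it. The default record consists of $m$, the counts $D_t$, and the defaulters' covariates $v_{t,1},\dots,v_{t,D_t}$. We also allow $r\ge0$ *controls* per period. These are the covariates of $r$ firms drawn uniformly, with replacement, from the $m_t$ alive.

### 2.2 Gaussian approximations

This subsection is motivation only. Replace $q(x)$ by $e^x$ and condition on $F$. The covariates of a firm defaulting in period $t$ are then approximately $N(G_t,W)$, and the default rate $h_t$ is approximately log-linear in their mean:

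$$
G_t\approx F_t+W\beta,\qquad \log h_t\approx\text{constant}+\beta^\top G_t .
$$

So the record carries information on $\beta$ in two ways. Take a firm-specific direction in which $F_t$ has small variance $s$ and a memory of $\ell$ periods.

- The time average of $G_t$ estimates $W\beta$, with precision about $T/(s\ell)$.
- Regressing log default rates on $G_t$ estimates $\beta$, with precision of order $Ns$.

A very weak factor barely disturbs the average, and a strong factor makes the regression accurate. An intermediate factor, with $s$ of order $\sqrt{T/(N\ell)}$, limits both precisions to order $\sqrt{NT/\ell}$. Condition (2.2) allows such a factor to persist for a logarithmic number of periods.

## 3 Analysis of the Minimax Error

### 3.1 Asymptotic formulation

Let $\gamma\downarrow0$, with

$$
\alpha=-\log(c\gamma),\quad m=\lfloor\gamma^{-\delta}\rfloor,\quad T=\lfloor\gamma^{-\zeta}\rfloor,\qquad 0<\zeta<1<\delta,\quad \delta+\zeta<3. \tag{3.1}
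$$

The parameters satisfy $|\beta|\le B$ and $c\in[c_1,c_2]\subset(0,\infty)$, for fixed $B,c_1,c_2$. Define

$$
n=mc\gamma e^{|\beta|^2/2},\quad N=nT,\quad n_*=\frac n{1+|\eta|^2},\quad \ell=\frac{\log(m\gamma)}{2\log(1/\rho)},\quad a=\sqrt{\frac{n_*}{\ell}} .
$$

To first order, $n$ is the expected number of defaults per period and $N$ is the expected total. Our benchmark is

$$
\mathcal R=\frac{d_2}{T(2a+r)} .
$$

For $r=0$ this is the leading term in (1.1), of order $\gamma^{\zeta+(\delta-1)/2}\sqrt{\log(1/\gamma)}$.

**Remark 1.** For $\delta\le1$, Theorems 3.1 and 3.2 of Deo and Juneja (arXiv numbering) give their estimator and the MLE the same order of error. The condition $\delta+\zeta<3$ makes biases of order $\gamma$ smaller than $N^{-1/2}$. It covers the range $1<\delta<2$, $0<\zeta<1$ that they consider typical.

### 3.2 Proposed estimator

Let $\bar v_t$ and $Q_t$ be the sample mean and unbiased sample covariance of $v_{t,1},\dots,v_{t,D_t}$. Put

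$$
\hat n=\frac1T\sum_tD_t,\qquad w_t=\frac{D_t}{T\hat n},\qquad \hat\beta=(\hat\theta,\hat\eta)=\sum_tw_t\bar v_t .
$$

Here $\hat\beta$ is the estimator of Deo and Juneja. With $\psi$ the digamma function, estimate the log default rate by $L_t=\psi(D_t)-\psi(m_t)$. Define

$$
\hat S=\sum_tw_t\Big[(\bar v_t-\hat\beta)(\bar v_t-\hat\beta)^\top-\frac{Q_t}{D_t}\Big],\qquad \hat b=\sum_tw_t(\bar v_t-\hat\beta)L_t,
$$

$$
\hat W=\frac1T\sum_tQ_t,\qquad \bar g=\frac1T\sum_t\bar v_t .
$$

Let $\bar v^{\,c}$ be the mean of all controls, taken as zero if $r=0$. Set $\hat n_*=\hat n/(1+|\hat\eta|^2)$, $\hat a=\sqrt{\hat n_*/\ell}$ and $\hat\lambda=(\hat a+r)/\hat n_*$. Finally, let

$$
\beta^\circ=(\hat S+\hat\lambda\hat W)^{-1}\Big(\hat b+\hat\lambda\bar g-\frac r{\hat n_*}\bar v^{\,c}\Big). \tag{3.2}
$$

The proposed estimator $\tilde\beta$ is the projection of $\beta^\circ$ on the ball $|\beta|\le B$. We set $\tilde\beta=0$ if some $D_t\le1$ or the matrix is singular. For $r=0$, (3.2) is a ridge regression of log default rates on period means, shrunk towards the estimate suggested by $\bar g\approx W\beta$.

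### 3.3 Main results

**Theorem 3.1.** *Assume (3.1), and let $r=r(\gamma)\ge0$ be arbitrary. Fix $c$ and $\beta_0=(\theta,\eta_0)$ with $|\beta_0|<B$. There are laws $P_\gamma\in\mathcal M$ such that, for every neighbourhood $O$ of $\eta_0$,*

$$
\liminf_{\gamma\to0}\ \inf_{\check\eta}\ \sup_{\eta\in O}\ \frac{E|\check\eta-\eta|^2}{\mathcal R}\ \ge1 .
$$

*The infimum is over all estimators based on the default record and the controls. They may depend on $c$, $\theta$ and $P_\gamma$.*

**Theorem 3.2.** *Assume (3.1), and let $r\le\gamma^{-\tau}$ for a fixed $\tau\in[0,\delta-1)$. Then*

$$
\limsup_{\gamma\to0}\ \sup_{P\in\mathcal M,\ |\beta|\le B,\ c\in[c_1,c_2]}\ \frac{E|\tilde\beta-\beta|^2}{\mathcal R}\ \le1 .
$$

**Corollary 1.** *Assume (3.1) and $r=0$. For each fixed $P\in\mathcal M$, $E|\tilde\beta-\beta|^2\le N^{-1+o(1)}$.*

**Remark 2.** Taking $r=\lfloor\gamma^{-\tau}\rfloor$ with $\tau$ close to $\delta-1$ shows that the full panel gives uniform error $O(N^{-1+\epsilon})$ for every $\epsilon>0$. The slower rate (1.1) is therefore caused by discarding data, and not by the size of $\mathcal M$.

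**Proof of Theorem 3.1.** Let $a_0$ and $n_{*,0}$ be the values of $a$ and $n_*$ at $\beta_0$. Put $s=(n_{*,0}\ell)^{-1/2}$, $\bar s=1-s$ and $k=\lfloor\ell\rfloor$. Under $P_\gamma$, let

$$
X_{i,t}=Z_t+U_{i,t},\qquad Z_t=\frac1k(\xi_t+\dots+\xi_{t-k+1}), \tag{3.3}
$$

where all the variables $Y_t\sim N(0,I)$, $\xi_t\sim N(0,ksI)$ and $U_{i,t}\sim N(0,\bar sI)$ are independent. Here $U_{i,t}$ denotes only the last $d_2$ coordinates.

The factor $Z$ has autocovariance $s(1-|j|/k)_+I$ at lag $j$. Since $\rho^\ell=(m\gamma)^{-1/2}$, we have $s\le\rho^\ell$ for small $\gamma$. Hence (2.2) holds and $P_\gamma\in\mathcal M$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *Let $\pi$ be a smooth, compactly supported density for $\eta$ with finite Fisher information. Under $P_\gamma$, uniformly over estimators, for each $j\le d_2$,*

$$
E_\pi E(\check\eta_j-\eta_j)^2\ \ge\ \frac{1-o(1)}{T\big(1/(s\ell)+s\,E_\pi n_*+r\big)} .
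$$

The ratio $n_*/n_{*,0}$ is continuous in $\eta$ and free of $\gamma$. Given $\epsilon>0$, choose $\pi$ supported in $O$ so that this ratio lies between $(1+\epsilon)^{-1}$ and $1+\epsilon$ on its support. Note that $1/(s\ell)=sn_{*,0}=a_0$. Summing the lemma over $j$ shows that the lower limit in the theorem is at least $(1+\epsilon)^{-2}$. Let $\epsilon\downarrow0$. ∎

**Proof of Theorem 3.2.** An event is *overwhelmingly likely* if its complement has probability $O(\gamma^A)$ for every $A$. Write $X\prec u$, or $X=O_\prec(u)$, if $|X|\le\gamma^{-\epsilon}u$ is overwhelmingly likely for every $\epsilon>0$. All such statements, and all $o(1)$ terms, are uniform in $P,\beta,c$ and $t$. Put

$$
\varepsilon=\gamma^{\frac12\min\{\zeta,\ 1-\zeta,\ \delta-1-\tau,\ 3-\delta-\zeta\}},\quad \lambda=\frac{a+r}{n_*},\quad M=S+\lambda W,\quad J=\Big(S+\frac{1+r}nI\Big)^{1/2}.
$$

Each of $T^{-1/2}$, $n^{-1/2}$, $\sqrt{\gamma T}$, $\gamma\sqrt N$ and $\lambda$ is $O(\varepsilon)$. Also $n^{-1/2}\prec\lambda$. The matrices $S,W,M,J$ commute. For small $\gamma$ we have $(1+r)/n\le\lambda\le1$, and therefore

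$$
M\succeq\lambda I,\qquad J^2\preceq2M,\qquad \|J^{-1}\|\le\sqrt{\frac n{1+r}},\qquad \lambda\|J^{-1}\|=O(1). \tag{3.4}
$$

The next two lemmas are proved in Appendix B.

**Lemma 3.2.** *It is overwhelmingly likely that $\beta^\circ$ is defined. There is a random vector $z_0$ with $J^{-1}z_0\prec N^{-1/2}$ such that*

$$
\beta^\circ-\beta=M^{-1}z_0+O_\prec\big((1+\varepsilon\|M^{-1}J\|)N^{-1/2}\big).
$$

**Lemma 3.3.** *If $\mathbf u$ is a unit eigenvector of $S$ with eigenvalue $s$, then*

$$
E(\mathbf u^\top z_0)^2\le\frac{1+o(1)}{Tn_*^2}\big(2n_*s+r+o(a+r)\big).
$$

The eigenvalue of $M$ at $\mathbf u$ is $s+\lambda(1-s)\ge(1-\lambda)(s+\lambda)$. With $x=n_*s$, Lemma 3.3 gives

$$
E(\mathbf u^\top M^{-1}z_0)^2\le\frac{1+o(1)}T\cdot\frac{2x+r+o(a+r)}{(x+a+r)^2}\le\frac{1+o(1)}{T(2a+r)} .
$$

The last step uses $(x+a+r)^2\ge(2x+r)(2a+r)$.

Choose an orthonormal eigenbasis that contains the first $d_1$ coordinate vectors. These have $s=1$ and contribute $O(1/N)=o(\mathcal R)$. Hence $E|M^{-1}z_0|^2\le(1+o(1))\mathcal R$.

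By (3.4), $\|M^{-1}J\|^2\le2/\lambda$. Since $\mathcal R\asymp1/(N\lambda)$, the squared remainder in Lemma 3.2 is $\prec(\lambda+\varepsilon^2)\mathcal R=O(\varepsilon\mathcal R)$. Projection does not increase the error, and it bounds the loss on the exceptional events by $4B^2$. The theorem follows. ∎

**Proof of Corollary 1.** The matrix $\ (M^{-1}J)^2$ has eigenvalues $(s+1/n)/(s+\lambda(1-s))^2$, with $s$ ranging over the eigenvalues of $S$. This is bounded for each fixed $s>0$, and is at most $\ell$ for $s=0$. Lemma 3.2 now gives $\beta^\circ-\beta\prec N^{-1/2}$, and the loss of $\tilde\beta$ is bounded. ∎

### 3.4 Performance under model misspecification

The estimator (3.2) attributes changes in the default rate to the covariates. An unobserved frailty (see Duffie, Eckner, Horel and Saita 2009) breaks this link, and no other use of the default record repairs it.

**Proposition 3.1.** *Assume (3.1) and $r=0$. Let the default probability be $q(\beta^\top V_{i,t}+\sigma H_t-\alpha)$, where $\sigma\ne0$ is fixed and the $H_t$ are unobserved i.i.d. $N(0,1)$ variables, independent of the covariates. Let the covariates follow (3.3) with $k=1$ and $s=1/2$. Then, for fixed $c,\theta$ and every nonempty open set $O$,*

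$$
\liminf_{\gamma\to0}\ T\inf_{\check\eta}\sup_{\eta\in O}E|\check\eta-\eta|^2\ \ge\ \frac{2d_2\sigma^2}{1+\sigma^2}.
$$

The proof is in Appendix A. In this model $|\hat\beta-\beta|^2=O_P(1/T)$, by Theorem 3.1 of Deo and Juneja with $H_t$ appended to the common covariates. Their order of error is thus matched by the lower bound.

## 4 Conclusion

For correctly specified models in $\mathcal M$ and the regime (3.1), default records alone support a uniform mean square error of order $\sqrt{\log(N/T)/(NT)}$, and no better. The optimal constant is attained in closed form. Reaching the rate $1/N$ uniformly takes about as many controls as defaults. With a frailty, the order $1/T$ is unavoidable from default records.

The results are asymptotic in the number of defaults per period. They are therefore more relevant to large loan pools than to the corporate sample of Deo and Juneja, which has about four defaults a month. We have not studied finite-sample performance or the range $\delta+\zeta\ge3$.

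## Appendix A. Proofs of the lower bounds

**Proof of Lemma 3.1.** We may give the estimator more data. Reveal the path of $Y$ and the identities of the defaulters. In period $t$, also reveal the covariates of $\min(r,m_t)$ firms drawn without replacement from those alive, and call these firms *checked*. Controls drawn with replacement can be simulated from them. By clipping, we may assume that $\check\eta$ is bounded.

**Step 1: An integration by parts.** Let $\xi=(\xi_{2-k},\dots,\xi_T)$. The joint density of $(\eta,\xi,\text{data})$ is $p=\pi(\eta)\phi(\xi)\mathcal L$, where $\phi$ is the Gaussian density of $\xi$ and $\mathcal L$ is the likelihood given $(\eta,\xi)$.

Fix $j$, let $\mathbf 1_j$ be the $j$th coordinate vector, and put $\vartheta=-\eta/(1+|\eta|^2)$. Consider the vector field

$$
\partial=\frac{\partial}{\partial\eta_j}+\sum_t(-\bar s\mathbf 1_j+\vartheta\,\xi_{t,j})^\top\nabla_{\xi_t},\qquad\text{so that}\qquad \partial Z_t=-\bar s\mathbf 1_j+\vartheta Z_{t,j}.
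$$

The constant shift cancels the effect of $\eta_j$ on the mean covariates of defaulters. The term in $\vartheta$ partly cancels its effect on the counts.

The divergence of the field is $(T+k-1)\vartheta_j$. Adding this to $\partial\log p$ gives

$$
\Lambda=\frac{\partial\log\pi}{\partial\eta_j}+\sum_t\Big[\frac{\bar s\xi_{t,j}}{ks}+\vartheta_j-\frac{(\vartheta^\top\xi_t)\xi_{t,j}}{ks}\Big]+\partial\log\mathcal L. \tag{A.1}
$$

The density is smooth in $(\eta,\xi)$, the field grows at most linearly, and we show below that $E\Lambda^2<\infty$. So we may integrate by parts in $(\eta,\xi)$ with the data fixed. This gives $E[(\check\eta_j-\eta_j)\Lambda]=1$, and hence

$$
E(\check\eta_j-\eta_j)^2\ge1/E\Lambda^2. \tag{A.2}
$$

The second term of (A.1) is centred given $\eta$, and the third is centred given $(\eta,\xi)$. The three terms are therefore orthogonal. The first has bounded second moment. The second contributes

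$$
(T+k-1)\Big(\frac{\bar s^2}{ks}+E_\pi(|\vartheta|^2+\vartheta_j^2)\Big)=(1+o(1))\frac T{s\ell}. \tag{A.3}
$$

**Step 2: Information in the data.** Given $(\eta,\xi,Y)$, the scores of distinct firm-periods are orthogonal martingale differences. For one firm alive in period $t$, write $X=Z_t+U$ and $x=\theta^\top Y_t+\eta^\top X-\alpha$. There are three contributions.

*An unchecked firm that defaults.* Its outcome has sub-density $\phi_{\bar s}(X-Z_t)q(x)$, where $\phi_{\bar s}$ is the $N(0,\bar sI)$ density. Differentiating with $X$ fixed gives the score

$$
\frac{U^\top\partial Z_t}{\bar s}+X_j\frac{q'}q=Z_{t,j}\Big(1+\frac{\vartheta^\top U}{\bar s}\Big)-X_j\Big(1-\frac{q'}q\Big).
$$

Bound the weight $q(x)$ by $e^x$, whose mean is $n/m$. Under the measure tilted by $e^x$, the vectors $Z_t\sim N(s\eta,sI)$ and $U\sim N(\bar s\eta,\bar sI)$ are independent. The first term on the right therefore has weighted second moment at most

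$$
\frac nm(s+s^2\eta_j^2)\Big[(1+\vartheta^\top\eta)^2+\frac{|\vartheta|^2}{\bar s}\Big]=(1+O(s))\frac{sn_*}m .
$$

By (2.1), the second term has weighted second moment $O(\gamma^3)$. Since $\delta<3$, we have $\gamma=o(s)$. The total is thus at most $(1+o(1))sn_*/m$.

*An unchecked firm that survives.* Let $h=E_Uq(x)$. The contribution is $(\partial h)^2/(1-h)$, where

$$
\partial h=E_U[q'(x)(X_j+\eta^\top\partial Z_t)].
$$

By Cauchy–Schwarz and $q'^2\le e^{2x}(1-q)$, it is at most $E_U[e^{2x}(X_j+\eta^\top\partial Z_t)^2]$. This has mean $O(\gamma^2)=o(sn_*/m)$.

*A checked firm.* We observe $X$ and then the default indicator. The information is

$$
\frac{E|\partial Z_t|^2}{\bar s}+E\frac{X_j^2q'^2}{q(1-q)}=1+O(s)+O(\gamma).
$$

Each period has at most $m$ unchecked and $r$ checked firms. Hence

$$
E(\partial\log\mathcal L)^2\le(1+o(1))\,T\,(sE_\pi n_*+r).
$$

Combining this with (A.2) and (A.3) proves the lemma. ∎

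**Proof of Proposition 3.1.** Repeat Step 1 with latent variables $(Z,H)$, a prior $\pi$ supported in $O$, and the divergence-free field

$$
\partial=\frac\partial{\partial\eta_j}-\bar s\sum_t\frac\partial{\partial Z_{t,j}}-\frac1\sigma\sum_tZ_{t,j}\frac\partial{\partial H_t}.
$$

The Gaussian densities contribute $T(\bar s^2/s+s/\sigma^2)=T(1+\sigma^{-2})/2$ to $E\Lambda^2$.

The score of a default is now $-U_j(1-q'/q)$, which contributes $O(\gamma^3)$ per firm-period. For a survival, Gaussian integration by parts gives

$$
\partial h=E_U[q'(x)(U_j-\bar s\eta_j)]=\bar s\eta_jE_U[q''(x)-q'(x)].
$$

By Cauchy–Schwarz and (2.1), $(\partial h)^2/(1-h)$ has mean $O(\gamma^4)$. The data thus contribute $O(mT\gamma^3)=o(1)$. Apply (A.2) and sum over $j$. ∎

## Appendix B. Proofs of Lemmas 3.2 and 3.3

### B.1 Preliminaries

We use two standard facts. If $\|X\|_p\le\gamma^{-o(1)}u$ for every $p$, then $X\prec u$ by Markov's inequality. For martingale differences and $p\ge2$, Burkholder's inequality gives $\|\sum_{t\le T}X_t\|_p\le C_p\sqrt T\max_t\|X_t\|_p$.

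Given $F$, the firms are i.i.d. Let $h_t$ be the conditional probability, given $F$, that a firm alive in period $t$ defaults in it. Let $\nu_t$ be the conditional law of its covariates given that it does, with mean $G_t$ and covariance $W_t$. Two exact statements follow.

- Given $F$ and the earlier default records, $D_t\sim\operatorname{Bin}(m_t,h_t)$.
- Given $F$ and all the counts, the $v_{t,j}$ are independent with laws $\nu_t$.

The event $\Omega_0=\{\max_t|F_t|\le(\log(1/\gamma))^{2/3}\}$ is overwhelmingly likely. Put

$$
\omega_t=\exp(\beta^\top F_t-\tfrac12\beta^\top S\beta),\qquad f_t=J^{-1}(F_t-S\beta),\qquad \bar F=\frac1T\sum_tF_t .
$$

Then $\omega_t^{\pm1}\le\gamma^{-o(1)}$ on $\Omega_0$, and $f_t\prec1$. The next three lemmas are proved in Appendix C.

**Lemma B.1.** *On $\Omega_0$, with errors of size at most $\gamma^{1-o(1)}$ uniformly in $t$:*

1. *$\log h_t$, $G_t$ and $W_t$ equal $\beta^\top F_t+\frac12\beta^\top W\beta-\alpha$, $F_t+W\beta$ and $W$, respectively.*
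2. *Given $F$, the covariates of a firm alive in period $t$ have mean $F_t$ and covariance $W$.*

*Both conditional laws have uniformly bounded centred moments of every order.*

**Lemma B.2.** *We have $J^{-1}\bar F\prec T^{-1/2}$. Up to $O_\prec(T^{-1/2})$, the time averages of $\omega_t$, $\omega_tf_t$ and $\omega_tf_tf_t^\top$ are $1$, $0$ and $J^{-1}SJ^{-1}$.*

**Lemma B.3.** *Let $D\sim\operatorname{Bin}(k,h)$ and $\mu=kh>0$. Put $\varrho=D(\psi(D)-\psi(k)-\log h)-(D-\mu)$, reading the product as zero when $D=0$. Then $0\le E\varrho\le e^{-\mu}$ and $|\varrho|\le2+(D-\mu)^2/\mu$.*

### B.2 Proof of Lemma 3.2

**Step 1: Counts and noise terms.** Lemma B.1 gives $mh_t=n\omega_t(1+O_\prec(\gamma))$. By Bernstein's inequality, $m_t/m=1+O_\prec(\gamma T)$ and $D_t-m_th_t\prec\sqrt n$. With Lemma B.2,

$$
D_t=n\omega_t(1+O_\prec(\varepsilon)),\qquad \hat n=n(1+O_\prec(\varepsilon)),\qquad Tw_t=\omega_t(1+O_\prec(\varepsilon)). \tag{B.1}
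$$

In particular, it is overwhelmingly likely that every $D_t\ge2$.

Put $e_t=\bar v_t-G_t$ and $\Theta_t=e_te_t^\top-Q_t/D_t$. Given $F$ and the counts, the triples $(e_t,Q_t-W_t,\Theta_t)$ are centred and independent over $t$. The $L^p$ norms of their entries are $O(D_t^{-1/2})$, $O(D_t^{-1/2})$ and $O(D_t^{-1})$. So, for coefficients $c_t\prec1/T$ determined by $F$ and the counts,

$$
\sum_tc_te_t\prec N^{-1/2},\qquad \sum_tc_t(Q_t-W_t)\prec N^{-1/2},\qquad \sum_tc_t\Theta_t\prec\frac1{n\sqrt T}. \tag{B.2}
$$

Since $\gamma=O(N^{-1/2})$, it follows that

$$
\hat W-W\prec N^{-1/2},\qquad \bar g-\bar F-W\beta\prec N^{-1/2}. \tag{B.3}
$$

**Step 2: The matrix.** Let $\varphi_t=G_t-\beta=F_t-S\beta+O_\prec(\gamma)$. Then $\bar v_t-\beta=\varphi_t+e_t$. By (3.4), $J^{-1}\varphi_t=f_t+O_\prec(\varepsilon)$ and $J^{-1}e_t\prec1$. Lemma B.2, (B.1) and (B.2) give

$$
J^{-1}(\hat\beta-\beta)\prec\varepsilon. \tag{B.4}
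$$

Hence $\hat n_*/n_*$, $\hat a/a$ and $\hat\lambda/\lambda$ are all $1+O_\prec(\varepsilon)$. Next,

$$
\hat S=\sum_tw_t(\varphi_t\varphi_t^\top+\varphi_te_t^\top+e_t\varphi_t^\top+\Theta_t)-(\hat\beta-\beta)(\hat\beta-\beta)^\top .
$$

Multiply on both sides by $J^{-1}$. The first summand yields $J^{-1}SJ^{-1}+O_\prec(\varepsilon)$, by Lemma B.2. The other three are $\prec T^{-1/2}$, by (B.2) and $\|J^{-1}\|\le\sqrt n$. The last term is $\prec\varepsilon^2$. Also, (3.4) and (B.3) give $\hat\lambda J^{-1}(\hat W-W)J^{-1}\prec T^{-1/2}$.

Thus, with $\check M=S+\hat\lambda W$,

$$
\hat S+\hat\lambda\hat W=\check M+J\mathcal EJ,\qquad \mathcal E\prec\varepsilon .
$$

The matrix $\check M$ commutes with $J$ and $M$, and $M\check M^{-1}=I+O_\prec(\varepsilon)$. By (3.4), $\|J\check M^{-1}J\|\le3$ is overwhelmingly likely. So the inverse exists on an overwhelmingly likely event, and

$$
(\hat S+\hat\lambda\hat W)^{-1}=\check M^{-1}J(I+\mathcal EJ\check M^{-1}J)^{-1}J^{-1}=M^{-1}J\,(I+O_\prec(\varepsilon))\,J^{-1}. \tag{B.5}
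$$

**Step 3: The regression residual.** Let $\Delta_t=L_t-\log h_t$, and let $\varrho_t$ be as in Lemma B.3 with $(D,k,h)=(D_t,m_t,h_t)$. Then

$$
D_t(\Delta_t-\beta^\top e_t)=\Gamma_t+\varrho_t,\qquad \Gamma_t=D_t-m_th_t-\sum_{j\le D_t}\beta^\top(v_{t,j}-G_t).
$$

Condition on $F$ and work on $\Omega_0$. The $\Gamma_t$ are martingale differences with $L^p$ norms at most $\gamma^{-o(1)}\sqrt n$. By Lemma B.3, the variables $\varrho_t\mathbb I(m_t\ge m/2)$ have bounded $L^p$ norms. Their conditional means given the past are at most $e^{-mh_t/2}$, which is smaller than every power of $\gamma$. Hence $\Delta_t\prec n^{-1/2}$, and for $F$-measurable $c_t\prec1$,

$$
\sum_tc_t\Gamma_t\prec\sqrt N,\qquad \sum_tc_t\varrho_t\prec\sqrt T. \tag{B.6}
$$

By Lemma B.1, $L_t-\beta^\top\bar v_t$ equals a constant plus $\Delta_t-\beta^\top e_t+o_t$, where $o_t\prec\gamma$. Constants drop out because $\sum_tw_t(\bar v_t-\hat\beta)=0$. Therefore

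$$
\begin{aligned}
\hat b-\hat S\beta={}&\frac1{T\hat n}\sum_t\varphi_t(\Gamma_t+\varrho_t)-\frac{\hat\beta-\beta}{T\hat n}\sum_t(\Gamma_t+\varrho_t)\\
&+\sum_tw_t(\bar v_t-\hat\beta)o_t+\sum_tw_t(e_t\Delta_t-\Theta_t\beta).
\end{aligned}
$$

Define

$$
\Xi=\frac{\mathbb I_{\Omega_0}}N\sum_t(F_t-S\beta)\Gamma_t .
$$

We treat the four terms in order.

- By (B.1) and (B.6), the first is $\Xi+J\,O_\prec(\varepsilon N^{-1/2})$, and $J^{-1}\Xi\prec N^{-1/2}$.
- By (B.4) and (B.6), the second is $J\,O_\prec(\varepsilon N^{-1/2})$.
- The third is $J\,O_\prec(\gamma)$, and $\gamma=O(\varepsilon N^{-1/2})$.
- By (B.2), the fourth is $\prec n^{-1/2}N^{-1/2}\prec\lambda N^{-1/2}$.

**Step 4: The controls.** If $r=0$, put $\chi=0$. Otherwise let $A_t$ and $C_t$ be the empirical mean and covariance of the covariates of all $m_t$ firms alive in period $t$. Given $F$ and the set of these firms, their covariates are i.i.d. By Lemma B.1, $A_t-F_t$ and $C_t-W$ are $\prec\gamma+m^{-1/2}=O(N^{-1/2})$.

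Hence the event $\Omega_1$ that $m_t\ge1$ and $C_t\preceq(1+\sqrt\varepsilon)I$ for all $t$ is overwhelmingly likely. Put $\chi=\mathbb I_{\Omega_1}(\bar v^{\,c}-T^{-1}\sum_tA_t)$. Given the whole panel, $\chi$ is an average of $rT$ independent centred vectors. Since $\max_{i,t}|V_{i,t}|\prec1$, Hoeffding's inequality applies, and we obtain

$$
\chi\prec(rT)^{-1/2},\qquad E\chi\chi^\top\preceq\frac{1+\sqrt\varepsilon}{rT}I,\qquad \bar v^{\,c}=\bar F+\chi+O_\prec(N^{-1/2}). \tag{B.7}
$$

**Step 5: Assembly.** We have $\beta^\circ-\beta=(\hat S+\hat\lambda\hat W)^{-1}z$, where

$$
z=\hat b-\hat S\beta+\hat\lambda(\bar g-\hat W\beta)-\frac r{\hat n_*}\bar v^{\,c}.
$$

Define

$$
z_0=\Xi+\frac a{n_*}\bar F-\frac r{n_*}\chi .
$$

Each of its three terms, multiplied by $J^{-1}$, is $\prec N^{-1/2}$. This follows from Step 3, Lemma B.2, (B.7) and (3.4). Combining Step 3 with (B.3), (B.7) and $\hat\lambda-r/\hat n_*=\hat a/\hat n_*$ gives

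$$
z=z_0+J\,O_\prec(\varepsilon N^{-1/2})+O_\prec(\lambda N^{-1/2}).
$$

By (3.4), $J^{-1}z\prec N^{-1/2}$ and $\lambda\|M^{-1}\|\le1$. Substituting in (B.5) proves the lemma. ∎

### B.3 Proof of Lemma 3.3

The vector $\Xi$ is centred given $F$, and $\chi$ is centred given the panel. So the three terms of $z_0$ are orthogonal.

Since $W\preceq I$ and $W$ vanishes on the first $d_1$ coordinates, $\beta^\top W\beta\le|\eta|^2$. On $\Omega_0$, therefore,

$$
E(\Gamma_t^2\mid F)\le mh_t(1+\beta^\top W_t\beta)\le(1+o(1))\,n\omega_t(1+|\eta|^2).
$$

Exponential tilting gives $E[\omega_t(F_t-S\beta)(F_t-S\beta)^\top]=S$. Hence

$$
E(\mathbf u^\top\Xi)^2\le(1+o(1))\frac s{Tn_*}.
$$

For $\bar F$, take $k=\lceil\ell+\log\ell/\log(1/\rho)\rceil$. Then $k\sim\ell$ and $\rho^k\le(m\gamma)^{-1/2}/\ell=o(\lambda)$. Split the periods into residue classes modulo $k$. By (2.2) with $i\ne j$, the sum of $\mathbf u^\top F_t$ over one class has variance at most

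$$
\lceil T/k\rceil\Big(s+\frac{2K\rho^k}{1-\rho^k}\Big).
$$

The triangle inequality in $L^2$ gives $E(\mathbf u^\top\bar F)^2\le(1+o(1))\,\ell\,(s+o(\lambda))/T$. As $(a/n_*)^2=1/(n_*\ell)$, this term contributes at most $(1+o(1))(s+o(\lambda))/(Tn_*)$.

By (B.7), the controls contribute at most $(1+o(1))\,r/(Tn_*^2)$. Adding the three bounds proves the lemma. ∎

## Appendix C. Proofs of intermediate lemmas

**Proof of Lemma B.1.** Let $\mathbb E$ denote expectation given $F$, for a single firm. Put

$$
x_t=\beta^\top(F_t+U_t)-\alpha,\qquad \Pi_t=\prod_{u<t}(1-q(x_u)),\qquad R_{u,t}=\operatorname{Cov}(U_u,U_t).
$$

Subtracting the cases $i=j$ and $i\ne j$ of (2.2) gives $\|R_{u,t}\|\le2K\rho^{|t-u|}$. On $\Omega_0$, every fixed conditional $L^p$ norm of $e^{x_u}$ is at most some $\bar\gamma=\gamma^{1-o(1)}$. In particular, $\mathbb E\Pi_t\ge1-T\bar\gamma\to1$.

By (2.1), $|\partial\Pi_t/\partial x_u|\le e^{x_u}$. Gaussian integration by parts and the summability of $\|R_{t,u}\|$ give

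$$
\begin{aligned}
\mathbb E[U_t\Pi_t]&=\sum_{u<t}R_{t,u}\beta\ \mathbb E\frac{\partial\Pi_t}{\partial x_u}=O(\bar\gamma),\\
\mathbb E[U_tU_t^\top\Pi_t]&=W\,\mathbb E\Pi_t+\sum_{u<t}R_{t,u}\beta\ \mathbb E\Big[U_t^\top\frac{\partial\Pi_t}{\partial x_u}\Big]=W\,\mathbb E\Pi_t+O(\bar\gamma).
\end{aligned} \tag{C.1}
$$

This proves part 2.

For part 1, tilt by $e^{\beta^\top U_t}$. This shifts $U_t$ by $W\beta$ and each $x_u$ by $y_u=\beta^\top R_{u,t}\beta$, where $\sum_u|y_u|=O(1)$. The resulting change in $\Pi_t$ is at most $\sum_{u<t}|y_u|e^{|y_u|}e^{x_u}$, which has conditional $L^2$ norm $O(\bar\gamma)$. Using also $|q(x)-e^x|\le e^{2x}$, we obtain, for each fixed polynomial $g$,

$$
\mathbb E[g(U_t-W\beta)\,q(x_t)\Pi_t]=e^{\beta^\top F_t+\frac12\beta^\top W\beta-\alpha}\big(\mathbb E[g(U_t)\Pi_t]+O(\bar\gamma)\big).
$$

Since $h_t=\mathbb E[q(x_t)\Pi_t]/\mathbb E\Pi_t$, taking $g=1$ gives the claim for $h_t$. Taking $g$ of degrees one and two and using (C.1) gives the claims for $G_t$ and $W_t$.

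Finally, $\Pi_t\le1$ and $q\le e^x$. So, for small $\gamma$, the two conditional laws are dominated by twice $N(F_t+W\beta,W)$ and twice $N(F_t,W)$. This bounds their centred moments. ∎

**Proof of Lemma B.2.** The stated centring values are the exact means, by exponential tilting. Put $Z_t=J^{-1}F_t$. Its covariance at lag $k$ has norm at most $\min(1,nK\rho^{|k|})$. The covariance matrix of $(Z_1,\dots,Z_T)$ therefore has norm $O(\log n)$.

Every entry to be estimated has the form $T^{-1}\sum_tg(Z_t)$ with $|\nabla g(z)|\le Ce^{C|z|}$, because $|J\beta|$ and $|J^{-1}S\beta|$ are bounded. For a smooth function $\Phi$ of a standard Gaussian vector and $p\ge2$,

$$
\|\Phi-E\Phi\|_p\le C\sqrt p\,\big\||\nabla\Phi|\big\|_p
$$

(Pisier 1986). Write $(Z_t)$ as a linear image of a standard Gaussian vector. Then $|\nabla\Phi|^2\le C(\log n)T^{-2}\sum_t|\nabla g(Z_t)|^2$. The centred $L^p$ norm of each average is thus $O(\sqrt{\log n/T})$. ∎

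**Proof of Lemma B.3.** For any function $g$, we have $E[Dg(D)]=\mu Eg(D'+1)$, where $D'\sim\operatorname{Bin}(k-1,h)$. The identity $\psi(D'+1)-\psi(1)=\int_0^1(1-x^{D'})/(1-x)\,dx$ gives

$$
E\psi(D'+1)-\psi(k)=-\sum_{j=1}^{k-1}\frac{(1-h)^j}j .
$$

Since $-\log h=\sum_{j\ge1}(1-h)^j/j$, it follows that

$$
E\varrho=\mu\sum_{j\ge k}\frac{(1-h)^j}j\in[0,(1-h)^k].
$$

The second claim follows from $|\psi(j)-\log j|\le1/j$ and $0\le D\log(D/\mu)-D+\mu\le(D-\mu)^2/\mu$. ∎

## References

Bobrovsky, B. Z., E. Mayer-Wolf, M. Zakai (1987). Some classes of global Cramér–Rao bounds. *Annals of Statistics* 15.

Deaton, A. (1985). Panel data from time series of cross-sections. *Journal of Econometrics* 30.

Deo, A., S. Juneja (2021). Credit risk: Simple closed-form approximate maximum likelihood estimator. *Operations Research* 69, 361–379. arXiv:1912.12611.

Duffie, D., A. Eckner, G. Horel, L. Saita (2009). Frailty correlated default. *Journal of Finance* 64.

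Duffie, D., L. Saita, K. Wang (2007). Multi-period corporate default prediction with stochastic covariates. *Journal of Financial Economics* 83.

Gagliardini, P., C. Gouriéroux (2014). Efficiency in large dynamic panel models with common factors. *Econometric Theory* 30.

Gill, R. D., B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.

Glasserman, P., M. Li (2021). Linear classifiers under infinite imbalance. arXiv:2106.05797.

Goldstein, L., H. Zhang (2009). Efficiency of the maximum partial likelihood estimator for nested case control sampling. *Bernoulli* 15. arXiv:0809.0445.

Grassberger, P. (1988). Finite sample corrections to entropy and dimension estimates. *Physics Letters A* 128.

Owen, A. B. (2007). Infinitely imbalanced logistic regression. *Journal of Machine Learning Research* 8.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

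Shumway, T. (2001). Forecasting bankruptcy more accurately: A simple hazard model. *Journal of Business* 74.

Wang, H. (2020). Logistic regression for massive data with rare events. arXiv:2006.00683.
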